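\documentclass{article}
\usepackage{amsthm, amsmath, amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\def\X{\mathcal{X}}
\def\Y{\mathcal{Y}}
\def\cA{\mathcal{A}}
\def\cC{\mathcal{C}}

\title{A short proof of duality in\\ non-conservative optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the non-conservative optimal transport problem of Kov\'a\v{c}ov\'a, Menz and Patel, mass is multiplied in transit by a factor depending on both endpoints, and the target is prescribed up to scale. We prove their strong duality theorem by separating one affine space from the cone of positive functions. The argument needs no information on dual optimizers, and it produces an optimal plan. Optimal potentials are then obtained from Fatou's lemma instead of the Arzel\`a--Ascoli theorem. We also extend both arguments to Polish spaces.
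\end{abstract}

\section{Introduction}

Duality has been part of optimal transport since Kantorovich's note of 1942~\cite{Kan42}; textbook accounts are~\cite{Vil09,San15}. For a continuous cost~$c$ on a product of compact metric spaces, it states that
\[
\min_{\pi}\int c\,d\pi=\max\Big\{\int\varphi\,d\mu+\int\psi\,d\nu \ :\ \varphi(x)+\psi(y)\le c(x,y)\Big\},
\]
where $\pi$ ranges over the couplings of two probability measures $\mu$ and~$\nu$.

A coupling delivers all the mass it picks up. This is not so when a portfolio is rebalanced, because each trade loses some value. Kov\'a\v{c}ov\'a, Menz and Patel~\cite{KMP25} therefore introduced \emph{non-conservative optimal transport}: a unit of mass sent from $x$ to $y$ arrives as $m(x,y)$ units, and the delivered measure has to be a multiple of~$\nu$.

The central result of their theory is strong duality \cite[Theorem~3.17]{KMP25}. Their proof first constructs optimal potentials, then controls these potentials under perturbations of the cost, and finally applies the Fenchel--Moreau theorem to the perturbed value function.

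We proceed in the opposite order. The definition of the dual value says that a certain affine space contains no strictly positive function. A hyperplane that separates this space from the positive functions is already an optimal plan. With that plan at hand, one can extract potentials from a maximizing sequence without making the sequence converge. This note contains:
\begin{itemize}
\item A proof of \emph{strong duality} and of the \emph{existence of optimal plans} by a single separation (see Section~\ref{sec:duality}).
\item A construction of \emph{optimal potentials} from upper and lower limits (see Section~\ref{sec:potentials}).
\item An extension to \emph{Polish spaces} and lower semi-continuous costs (see Section~\ref{sec:polish}).
\item A comparison with \emph{earlier proofs} (see Section~\ref{sec:literature}).
\end{itemize}
Deriving transport duality directly from the Hahn--Banach theorem is a classical idea, and the closest model for Section~\ref{sec:duality} is Edwards' proof for $m\equiv1$~\cite{Edw10}. We do not revisit the results of~\cite{KMP25} on optimal maps and on the dynamic formulation.

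\section{Duality in non-conservative optimal transport}

Section~\ref{sec:setting} fixes the setting. The whole proof of strong duality is in Section~\ref{sec:duality}. Sections~\ref{sec:potentials} and~\ref{sec:polish} build on it.

\subsection{The Kantorovich problem and its dual}\label{sec:setting}

Let $\mu$ and $\nu$ be Borel probability measures on metric spaces $\X$ and~$\Y$. We work under the hypotheses of \cite[Assumption~3.12]{KMP25}.

\begin{assumption}\label{asu:compact}
Both $\X$ and $\Y$ are compact. The cost $c$ and the mass-change factor $m$ belong to $\cC(\X\times\Y)$, and $\underline m:=\inf m>0$.
\end{assumption}

We write $\varphi+m\psi$ for the function $(x,y)\mapsto\varphi(x)+m(x,y)\psi(y)$.

\begin{definition}[Primal and dual problem]
Let $\Gamma_m(\mu,\nu)$ be the set of Borel probability measures $\pi$ on $\X\times\Y$ such that the first marginal of $\pi$ is $\mu$ and the second marginal of $m\pi$ is $Z_\pi\nu$, where $Z_\pi:=\int m\,d\pi>0$. The primal problem is
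\begin{equation}\label{KP}\tag{KP}
\inf_{\pi\in\Gamma_m(\mu,\nu)}\int c\,d\pi .
\end{equation}
Let $\cA$ be the set of pairs $(\varphi,\psi)\in\cC(\X)\times\cC(\Y)$ with $\int\psi\,d\nu=0$ and $\varphi+m\psi\le c$. The dual problem is
\begin{equation}\label{DP}\tag{DP}
D:=\sup_{(\varphi,\psi)\in\cA}\int\varphi\,d\mu .
\end{equation}
\end{definition}

In~\cite{KMP25} the function $\psi$ has arbitrary mean but enters only through $\psi-\int\psi\,d\nu$, so the two dual problems are the same.

For $\pi\in\Gamma_m(\mu,\nu)$, $\varphi\in L^1(\mu)$ and $\psi\in L^1(\nu)$, the marginal conditions give
\begin{equation}\label{eq:pairing}
\int(\varphi+m\psi)\,d\pi=\int\varphi\,d\mu+Z_\pi\int\psi\,d\nu .
\end{equation}
Applied to pairs in $\cA$, this yields \emph{weak duality}: $\int c\,d\pi\ge D$ for every $\pi\in\Gamma_m(\mu,\nu)$.

\subsection{Strong duality}\label{sec:duality}

We use two textbook facts.
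\begin{itemize}
\item \emph{Separation} \cite[Theorem~3.4(a)]{Rud91}. If $F$ and $U$ are disjoint, non-empty, convex subsets of a real normed space and $U$ is open, then some continuous linear functional $L$ satisfies $L(f)<L(u)$ for all $f\in F$ and $u\in U$.
\item \emph{Riesz representation} \cite[Theorem~2.14]{Rud87}. If $S$ is a compact metric space, then every positive linear functional on $\cC(S)$ is integration against a finite Borel measure.
\end{itemize}

The next theorem contains \cite[Theorem~3.17]{KMP25}, where it is assumed in addition that $\X$ and $\Y$ are convex.

\begin{theorem}[Strong duality]\label{thm:duality}
Under Assumption~\ref{asu:compact} there is $\pi^*\in\Gamma_m(\mu,\nu)$ with
\[
\int c\,d\pi^*=\inf\eqref{KP}=\sup\eqref{DP}.
\]
\end{theorem}

\begin{proof}
The value $D$ is finite. Indeed, $(\min c,0)\in\cA$, and any $(\varphi,\psi)\in\cA$ has $\psi(y)\ge0$ at some point~$y$, whence $\varphi\le\max c$. In $\cC(\X\times\Y)$ consider the linear subspace
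\[
W:=\Big\{\varphi+m\psi\ :\ \varphi\in\cC(\X),\ \psi\in\cC(\Y),\ \int\varphi\,d\mu=\int\psi\,d\nu=0\Big\}
\]
and the open convex cone $U:=\{u:\inf u>0\}$. The affine space $c-D+W$ does not meet~$U$: if $c-D-(\varphi+m\psi)\ge\varepsilon>0$ with $\varphi,\psi$ of mean zero, then $(\varphi+D+\varepsilon,\psi)$ lies in $\cA$ and has value $D+\varepsilon$, which is impossible. Separation gives a continuous linear functional $L$, necessarily non-zero, with
\[
L(c-D)+L(w)<L(u)\qquad\text{for all } w\in W,\ u\in U.
\]
Scaling $w$ shows that $L=0$ on~$W$. Scaling $u$ to infinity shows that $L\ge0$ on~$U$, and scaling $u$ to zero shows that $L(c-D)\le0$.

Thus $L$ is a non-zero positive functional. After multiplication by a positive constant, it is integration against a probability measure~$\pi^*$. It vanishes on $\varphi-\int\varphi\,d\mu$ and on $m\,(\psi-\int\psi\,d\nu)$ for all continuous $\varphi$ and~$\psi$, and these are the two marginal conditions. Hence $\pi^*\in\Gamma_m(\mu,\nu)$ and $\int c\,d\pi^*\le D$. Weak duality completes the proof.
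\end{proof}

\subsection{Existence of optimal potentials}\label{sec:potentials}

Dual attainment \cite[Theorem~3.13]{KMP25} is no longer needed for strong duality. It remains the starting point for the study of optimal maps, and we now deduce it from Theorem~\ref{thm:duality}.

\begin{theorem}[Dual attainment]\label{thm:potentials}
Under Assumption~\ref{asu:compact} the problem~\eqref{DP} has a maximizer $(\varphi,\psi)\in\cA$ with
\begin{equation}\label{eq:conjugate}
\varphi(x)=\inf_{y\in\Y}\big(c(x,y)-m(x,y)\psi(y)\big),\qquad
\psi(y)=\inf_{x\in\X}\frac{c(x,y)-\varphi(x)}{m(x,y)} .
\end{equation}
\end{theorem}

The idea is that the constraint $\varphi_n+m\psi_n\le c$ survives if one takes the upper limit of one potential and the lower limit of the other. This can be done in two ways. They miss the normalization $\int\psi\,d\nu=0$ on opposite sides, so a convex combination meets it.

\begin{proof}
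A constant added to $c$ is absorbed by~$\varphi$, so we may assume $c\ge0$. Then $(0,0)\in\cA$ and $D\ge0$. Let $\pi^*$ be the plan from Theorem~\ref{thm:duality}.

\smallskip
\emph{Step 1: Borel potentials.} Choose $(\varphi_n,\psi_n)\in\cA$ with $\int\varphi_n\,d\mu\ge(1-2^{-n})D\ge0$. Each of $\psi_n$ and $\varphi_n$ is non-negative somewhere, so
\begin{equation}\label{eq:upper}
\varphi_n\le\max c,\qquad \psi_n\le(\max c)/\underline m .
\end{equation}
By~\eqref{eq:pairing}, the non-negative function $c-\varphi_n-m\psi_n$ has $\pi^*$-integral at most $2^{-n}D$. These bounds are summable, so $\varphi_n+m\psi_n\to c$ holds $\pi^*$-a.e. Any two sequences that are bounded above satisfy, in $[-\infty,\infty)$,
\[
\liminf(a_n+b_n)\le\limsup a_n+\liminf b_n\le\limsup(a_n+b_n).
\]
Therefore both of the pairs
\[
(\varphi',\psi'):=(\limsup\varphi_n,\ \liminf\psi_n),\qquad
(\varphi'',\psi''):=(\liminf\varphi_n,\ \limsup\psi_n)
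\]
satisfy $\varphi+m\psi\le c$ everywhere, with equality $\pi^*$-a.e. The two summands are bounded above and their sum is $\pi^*$-integrable, so each is $\pi^*$-integrable. By the marginal conditions this means $\varphi\in L^1(\mu)$ and $\psi\in L^1(\nu)$. Now~\eqref{eq:pairing} gives, for both pairs,
\begin{equation}\label{eq:tight}
\int\varphi\,d\mu+Z_{\pi^*}\int\psi\,d\nu=D .
\end{equation}
Fatou's lemma and~\eqref{eq:upper} yield $\int\psi''\,d\nu\ge0$ and $\int\varphi'\,d\mu\ge D$. By~\eqref{eq:tight}, the latter means $\int\psi'\,d\nu\le0$. So some convex combination $(\tilde\varphi,\tilde\psi)$ of the two pairs, with $0\cdot(-\infty):=0$, has $\int\tilde\psi\,d\nu=0$. It inherits the constraint and~\eqref{eq:tight}. Thus
\begin{equation}\label{eq:borel}
\tilde\varphi+m\tilde\psi\le c,\qquad\int\tilde\psi\,d\nu=0,\qquad\int\tilde\varphi\,d\mu=D .
\end{equation}

\emph{Step 2: Continuous potentials.} Put $\varphi:=\inf_y(c-m\tilde\psi)$ and then $\psi:=\inf_x\,(c-\varphi)/m$. Since $\tilde\psi$ is bounded above and finite somewhere, $\varphi$ is bounded, and hence so is~$\psi$. By construction $\tilde\varphi\le\varphi$, $\tilde\psi\le\psi$ and $\varphi+m\psi\le c$. Consequently
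\[
\varphi\le\inf_y(c-m\psi)\le\inf_y(c-m\tilde\psi)=\varphi,
\]
which proves~\eqref{eq:conjugate}. The functions $c$, $m$, $c/m$ and $1/m$ are uniformly continuous, so both infima in~\eqref{eq:conjugate} are taken over equicontinuous families. Hence $\varphi$ and $\psi$ are continuous.

Finally, \eqref{eq:borel} gives $\int\varphi\,d\mu\ge D$ and $\int\psi\,d\nu\ge0$, while~\eqref{eq:pairing} gives $\int\varphi\,d\mu+Z_{\pi^*}\int\psi\,d\nu\le D$. It follows that $\int\varphi\,d\mu=D$ and $\int\psi\,d\nu=0$.
\end{proof}

\subsection{Extension to Polish spaces}\label{sec:polish}

The separation argument and Step~1 make little use of compactness. In the next statement, $\cA$ and $D$ are defined with bounded continuous functions.

\begin{theorem}\label{thm:polish}
Let $\X$ and $\Y$ be complete separable metric spaces. Let $c:\X\times\Y\to(-\infty,\infty]$ be lower semi-continuous and bounded below, and let $m$ be continuous with $0<\underline m\le m\le\overline m<\infty$.
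\begin{enumerate}
\item[(i)] The conclusion of Theorem~\ref{thm:duality} holds, where the common value may be~$+\infty$.
\item[(ii)] If $\int c\,d(\mu\otimes\nu)<\infty$, then there are Borel functions $\tilde\varphi\in L^1(\mu)$ and $\tilde\psi\in L^1(\nu)$, with values in $[-\infty,\infty)$, that satisfy~\eqref{eq:borel}.
\end{enumerate}
\end{theorem}

The proof, which is not needed for the results above, is in Appendix~\ref{app:polish}.

\section{Relation to existing proofs}\label{sec:literature}

\subsection{Relation to the proof of Kov\'a\v{c}ov\'a, Menz and Patel}

The proof of strong duality in~\cite{KMP25} adapts an argument presented in \cite[Section~1.6]{San15}. It has four stages:
\begin{enumerate}
\item Dual attainment, by a reduction to pairs satisfying~\eqref{eq:conjugate}, uniform two-sided bounds, equicontinuity, and the Arzel\`a--Ascoli theorem.
\item Convexity and lower semi-continuity of a perturbed value function~$H$. This applies the first stage to a sequence of costs and uses Arzel\`a--Ascoli again.
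\item Computation of the Legendre conjugate of $H$, using the Riesz theorem.
\item The Fenchel--Moreau theorem, which is itself proved by separation.
\end{enumerate}
The proof of Theorem~\ref{thm:duality} retains only the Riesz theorem, separation, and the bound $\varphi\le\max c$. It also makes separate arguments for feasibility and for the existence of an optimal plan unnecessary.

In the proof of Theorem~\ref{thm:potentials}, the upper bounds~\eqref{eq:upper} and the transforms~\eqref{eq:conjugate} are taken from~\cite{KMP25}. The difference is that the maximizing sequence needs no renormalization, no lower bounds and no equicontinuity. The transforms are applied to a single pair at the end.

A revised version of the paper~\cite{KMP} establishes equality of the values on Polish spaces under an additional finite-cost condition. We have not examined the proof of that extension, and the comparison above refers to~\cite{KMP25}. Theorem~\ref{thm:polish}(i) needs no finite-cost condition. Dual attainment is obtained in~\cite{KMP} on compact spaces, again by Arzel\`a--Ascoli. An example in \cite[Remark~3.4]{KMP} shows that optimal plans may fail to exist if the lower bound on $m$ is dropped.

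\subsection{Relation to classical and constrained transport}

Hahn--Banach arguments for measures with given marginals go back at least to Strassen~\cite{Str65}, and Edwards~\cite{Edw10} proves classical duality in this way for lower semi-continuous costs. Describing the constraints on a plan by a subspace that it annihilates is the viewpoint of Zaev~\cite{Zae15}; see also Ekren and Soner~\cite{ES18}. Zaev fixes all marginals and combines classical duality with a minimax theorem, whereas in~\eqref{KP} the second marginal of $\pi$ is not fixed. We claim no novelty for the separation technique. The point is that it applies to~\eqref{KP} directly, because the unknown mass $Z_\pi$ drops out when one tests against functions $\psi$ of mean zero.

For $m\equiv1$, measurable optimal potentials are known to exist in great generality~\cite{Kel84,BS09}. Pairing an upper with a lower limit reflects the lattice property of dual solutions in the assignment game of Shapley and Shubik~\cite{SS71}, where the maximum is taken on one side of the market and the minimum on the other. When $m\equiv1$, one such pair suffices, since the shift $(\varphi+k,\psi-k)$ restores the normalization. For general $m$ this shift is not available, and the convex combination in Step~1 replaces it.

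\appendix
\section{Proof of the result from Section~\ref{sec:polish}}\label{app:polish}

In place of the Riesz theorem we use the \emph{Daniell--Stone theorem} \cite[Theorem~4.5.2]{Dud02}. Let $L$ be a positive linear functional on the space $\cC_b(S)$ of bounded continuous functions on a metric space~$S$. If $L(f_n)\to0$ whenever $f_n\downarrow0$ pointwise, then $L$ is integration against a finite Borel measure.

\begin{proof}[Proof of Theorem~\ref{thm:polish}]
We may assume $c\ge0$, so that $D\ge0$. Identity~\eqref{eq:pairing} and weak duality hold as before.

\smallskip
(i) Suppose first that $D<\infty$. Define $W$ and $U$ with bounded continuous functions. As in the proof of Theorem~\ref{thm:duality}, the convex set
\[
\{g-D+w\ :\ g\in\cC_b(\X\times\Y),\ g\le c,\ w\in W\}
\]
does not meet~$U$. Separation and scaling give a positive linear functional $L$ on $\cC_b(\X\times\Y)$ with $L(1)=1$, $L=0$ on~$W$, and $L(g)\le D$ for all bounded continuous $g\le c$.

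Let $1\ge f_n\downarrow0$ be continuous and let $0<\varepsilon<1$. Since $\mu$ and $\nu$ are tight, there are compact sets $K\subset\X$ and $K'\subset\Y$ with $\mu(K),\nu(K')\ge1-\varepsilon$. By Dini's theorem, $f_n<\varepsilon$ on $K\times K'$ for some~$n$. By compactness there is $\delta>0$ such that $f_n(x,y)<\varepsilon$ whenever $d(x,K)<\delta$ and $d(y,K')<\delta$. Set $a(x):=\min\{1,d(x,K)/\delta\}$ and $b(y):=\min\{1,d(y,K')/\delta\}$. Then $f_n\le\varepsilon+a+mb/\underline m$. Since $L$ vanishes on~$W$,
\[
L(f_n)\le\varepsilon+\int a\,d\mu+\frac{L(m)}{\underline m}\int b\,d\nu\le\Big(2+\frac{\overline m}{\underline m}\Big)\varepsilon .
\]
Hence $L(f_n)\downarrow0$, and $L$ is integration against a probability measure~$\pi^*$. This measure annihilates~$W$, so it lies in $\Gamma_m(\mu,\nu)$. The cost $c$ is an increasing limit of bounded continuous functions, so monotone convergence gives $\int c\,d\pi^*\le D$. Weak duality gives the claim.

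If $D=\infty$, every plan has infinite cost by weak duality. A plan exists by the case just treated, applied to the cost~$0$.

\smallskip
(ii) Let $(\varphi,\psi)\in\cA$ with $\int\varphi\,d\mu\ge0$. Integrating $\varphi/m+\psi\le c/m$ against~$\nu$, and $\varphi+m\psi\le c$ against~$\mu$, we get
\[
\varphi(x)\le\alpha(x):=\frac{\overline m}{\underline m}\int c(x,y)\,\nu(dy),\qquad
\psi(y)\le\beta(y):=\frac1{\underline m}\int c(x,y)\,\mu(dx).
\]
By hypothesis $\alpha\in L^1(\mu)$ and $\beta\in L^1(\nu)$. In particular $D<\infty$.

Choose $(\varphi_n,\psi_n)$ as in Step~1 of the proof of Theorem~\ref{thm:potentials}. Redefine $\varphi_n:=-\infty$ on $\{\alpha=\infty\}$ and $\psi_n:=-\infty$ on $\{\beta=\infty\}$. These sets are null for $\mu$ and $\nu$ respectively. Since $m>0$, their preimages in $\X\times\Y$ are $\pi^*$-null. The sequences are now bounded above at each point, they have the integrable majorants $\alpha$ and~$\beta$, and $\alpha$ and $m\beta$ are $\pi^*$-integrable. These are the only consequences of~\eqref{eq:upper} used in Step~1, which therefore yields~\eqref{eq:borel}.
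\end{proof}

\begin{thebibliography}{KMP25}

\bibitem[BS09]{BS09} M.~Beiglb\"ock and W.~Schachermayer. Duality for Borel measurable cost functions. arXiv:0807.1468.

\bibitem[Dud02]{Dud02} R.~M. Dudley. \emph{Real Analysis and Probability}. Cambridge University Press, 2002.

\bibitem[Edw10]{Edw10} D.~A. Edwards. A simple proof in Monge--Kantorovich duality theory. \emph{Studia Math.}, 200:67--77, 2010.

\bibitem[ES18]{ES18} I.~Ekren and H.~M. Soner. Constrained optimal transport. \emph{Arch. Ration. Mech. Anal.}, 227:929--965, 2018. arXiv:1610.02940.

\bibitem[Kan42]{Kan42} L.~V. Kantorovich. On the translocation of masses. \emph{C. R. (Doklady) Acad. Sci. URSS}, 37:199--201, 1942.

\bibitem[Kel84]{Kel84} H.~G. Kellerer. Duality theorems for marginal problems. \emph{Z. Wahrsch. Verw. Gebiete}, 67:399--432, 1984.

\bibitem[KMP25]{KMP25} G.~Kov\'a\v{c}ov\'a, G.~Menz, and N.~Patel. Non-conservative optimal transport. arXiv:2510.03332, version of October 2025.

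\bibitem[KMP]{KMP} G.~Kov\'a\v{c}ov\'a, G.~Menz, and N.~Patel. Non-conservative optimal transport. arXiv:2510.03332, revised version.

\bibitem[Rud87]{Rud87} W.~Rudin. \emph{Real and Complex Analysis}. McGraw-Hill, third edition, 1987.

\bibitem[Rud91]{Rud91} W.~Rudin. \emph{Functional Analysis}. McGraw-Hill, second edition, 1991.

\bibitem[San15]{San15} F.~Santambrogio. \emph{Optimal Transport for Applied Mathematicians}. Birkh\"auser, 2015.

\bibitem[SS71]{SS71} L.~S. Shapley and M.~Shubik. The assignment game I: The core. \emph{Internat. J. Game Theory}, 1:111--130, 1971.

\bibitem[Str65]{Str65} V.~Strassen. The existence of probability measures with given marginals. \emph{Ann. Math. Statist.}, 36:423--439, 1965.

\bibitem[Vil09]{Vil09} C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.

\bibitem[Zae15]{Zae15} D.~A. Zaev. On the Monge--Kantorovich problem with additional linear constraints. \emph{Math. Notes}, 98:725--741, 2015. arXiv:1404.4962.

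\end{thebibliography}

\end{document}
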